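# Lossless Hypothesis Reuse Is Antisymmetric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-label learning, the hypothesis of one label can be reused to predict another, and the learned reuse scores have been observed to be asymmetric. We ask when reusing the *hypothesis* of a label is as good as being told the *label itself*. The *price* of a reuse function is the factor in logistic loss that must be paid when the true labels are withdrawn. We prove that, among all reuse functions, the price is 1 exactly for the affine ones with antisymmetric reuse scores. We then classify the largest linear spaces of reuse matrices with finite price, and compute each price exactly. For $L$ labels these spaces form a permutohedron. Its vertices are the classifier chains, which have the largest possible finite price $L$, and its center is antisymmetric reuse. The results lead to ASHR, a boosting approach with a convex objective, no label order and no error amplification. It learns tasks on which every weighted vote of base hypotheses fails on every label.

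### Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

### General Terms

Algorithms, Theory

### Keywords

Multi-label learning, hypothesis reuse, asymmetric label relationship, error propagation

## 1. INTRODUCTION

When an object carries several labels, some of them become much easier to predict once the others are known. An image known to show a *lake*, for example, also shows *water*. At test time no label is known, and a learner can only consult its own hypotheses. Huang, Yu and Zhou [8] built their MAHR approach on this idea. Each label combines its own base hypotheses with the hypotheses of other labels through a *reuse function*, and a *reuse score* $S_{ij}$ records how much label $i$ takes from label $j$. They found that $S_{ij}$ and $S_{ji}$ usually differ, and they suggested studying reuse functions other than weighted sums.

A relationship among true labels is easy to learn, since the other labels can be treated as features in a convex problem. It may, however, be useless once hypotheses replace the labels. If two labels are equal but unpredictable, each explains the other perfectly and nothing has been learned. Classifier chains [12] prevent such circular reasoning by ordering the labels, but then one early mistake can be copied $L$ times. This raises a question: *which label relationships survive the replacement of labels by hypotheses, and at what price?*

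We show that the answer is governed by asymmetry.

- A reuse function loses nothing if and only if it is affine with $S_{ij}=-S_{ji}$ (Theorem 1). In that case the replacement does not increase the loss on any example, however large the scores are.
- A family of reuse functions closed under scaling has price either at most $L$ or infinite (Theorem 2).
- A linear space of reuse matrices with finite price has dimension at most $\binom L2$. We list all spaces of this dimension and give their exact prices (Theorem 3).

The reason is a conservation law. An antisymmetric $S$ satisfies $\sum_i y_i(Sy)_i=0$, so reuse can move margin from easy labels to hard ones but cannot create it.

We implement this idea as ASHR (AntiSymmetric Hypothesis Reuse) and bound its generalization loss (Theorem 4). Antisymmetric reuse also fits every task that any other space in our classification can fit, and some tasks that no chain or symmetric model can fit (Theorems 5 to 7).

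After reviewing earlier work in Section 2, we present and analyze ASHR in Section 3. Section 4 compares its expressive power with that of other approaches, and Section 5 closes the paper.

## 2. RELATED WORK

Some approaches train on the true values of other labels. Examples are classifier chains [12] and conditional dependency networks [6]. Error propagation and the choice of order are known difficulties of chains [13, 18]. Amplification by a factor linear in the length is also familiar in imitation learning [16]. Rohatgi et al. [15] proved it unavoidable for next-token objectives when the goal is to estimate a joint distribution under misspecification. Our loss is measured label by label, and we look for the best pattern of reuse, cyclic patterns included.

Other approaches train on predicted values. MAHR [8] reuses real-valued hypotheses linearly, so its output remains a weighted vote of base hypotheses, like that of AdaBoost.MH [17]. Chain networks [20] pass predictions through nonlinearities and give up convexity.

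The closest tools come from the study of equilibria. Our prediction rule is the logit equilibrium of a pairwise zero-sum game. Monotonicity is known to make such equilibria unique [22] and computable [19], and it underlies monotone equilibrium networks [21]. Ling et al. [9] learn zero-sum games by differentiating through the equilibrium. Honorio and Ortiz [7] fit linear influence games with the logistic loss on observed actions. Fitzpatrick losses [11] derive convex objectives from monotone operators, and Feik et al. [4] relate a convex suboptimality loss to the error of the predicted equilibrium. Our Lemma 2 is a monotonicity argument of this kind, and we do not claim the technique. To our knowledge, the converse in Theorem 1, the classification and the exact prices are new.

Theorem 3 has an algebraic analogue. De Seguins Pazzis [3] classified the largest linear spaces of matrices without nonzero eigenvalues, and found block triangular spaces built from alternating matrices. Our condition concerns sign patterns, and we do not use his result.

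## 3. ASHR

Let $(x_1,y_1),\dots,(x_m,y_m)$ be the training set, with label vectors in $\{\pm1\}^L$. The base class $\mathcal H$ consists of $\pm1$-valued functions and is closed under negation. The logistic loss of a score vector $a\in\mathbb R^L$ is
$$\ell(a,y)=\sum\nolimits_{i=1}^L\phi(y_ia_i),\qquad \phi(u)=\ln(1+e^{-u}).$$
We write $\tau(u)=\tanh(u/2)$ for the mean label predicted by a score $u$, and apply $\tau$ to vectors coordinatewise. Entropy and mutual information, in nats, are denoted by $\mathrm{Ent}$ and $I$. All reuse matrices have zero diagonal.

### 3.1 The Algorithm

A model consists of weighted votes $F=(F_1,\dots,F_L)$ of base hypotheses and a reuse matrix $S$. Training uses the *informed scores* $F(x)+Sy$, in which each label sees the true values of the others. Prediction replaces each label by its hypothesis. The output is $\mathrm{sign}\,H(x)$, where
$$H(x)=F(x)+S\,\tau(H(x)).\tag{1}$$
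Section 3.5 shows how to solve Eq. 1.

Given a budget $B>0$, let $\mathcal S_B$ be the set of antisymmetric matrices with $\sum_j|S_{ij}|\le B$ for all $i$. Let $\mathcal C_B$ be the set of models with $F_i\in B\cdot\mathrm{conv}(\mathcal H)$ and $S\in\mathcal S_B$. Algorithm 1 minimizes the convex function
$$\hat J(F,S)=\frac1{mL}\sum\nolimits_{n=1}^m\ell(F(x_n)+Sy_n,\,y_n)$$
over $\mathcal C_B$ by the Frank–Wolfe method [5].

**Algorithm 1** The ASHR algorithm

1. Set $F=0$ and $S=0$. For $t=1,\dots,T$, perform lines 2 to 5.
2. Compute the weights $D_i(n)=\big(1+\exp(y_{ni}(F(x_n)+Sy_n)_i)\big)^{-1}$.
3. For each label $i$, find $h_i\in\mathcal H$ maximizing $\sum_nD_i(n)y_{ni}h_i(x_n)$.
4. Compute $\Gamma_{ij}=\sum_nD_i(n)y_{ni}y_{nj}$, and find $A\in\mathcal S_1$ maximizing $\sum_{i<j}A_{ij}(\Gamma_{ij}-\Gamma_{ji})$.
5. With $\eta=2/(t+1)$, set $F_i\leftarrow(1-\eta)F_i+\eta Bh_i$ and $S\leftarrow(1-\eta)S+\eta BA$.
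6. Output the predictor defined by Eq. 1.

Here $\Gamma_{ij}$ is the edge of label $j$ when used as a hypothesis for label $i$. Line 4 is a linear program that sees only the asymmetry of these edges. Under uniform weights $\Gamma$ is proportional to the matrix of label correlations, which is symmetric and contributes nothing.

### 3.2 The Price of Reuse

We now show that the form of reuse in ASHR is forced. A *reuse function* is any map $R:\{\pm1\}^L\to\mathbb R^L$ such that $R_i(y)$ does not depend on $y_i$. A matrix $S$ is identified with the map $y\mapsto Sy$. We fix an instance and write $f=F(x)$, so the results also allow $R$ to vary with $x$.

DEFINITION 1. *The price $K(R)$ is the infimum of the numbers $K$ with the following property: for every $f\in\mathbb R^L$ there is $b\in\mathbb R^L$ such that*
$$\ell(b,y)\le K\,\ell(f+R(y),y)\quad\text{for all }y\in\{\pm1\}^L.\tag{2}$$
*The price of a family is the supremum of the prices of its members.*

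The prediction $b$ may depend on $f$ and $R$ in any way. A lower bound on the price therefore applies to every inference procedure.

LEMMA 1. *Given $f$, $R$ and $K$, Eq. 2 has a solution $b$ if and only if every distribution of $y$ satisfies*
$$\sum\nolimits_i\mathrm{Ent}(y_i)\le K\,\mathbb E\,\ell(f+R(y),y).\tag{3}$$

PROOF. The function $g(b,P)=\mathbb E_{y\sim P}[\ell(b,y)-K\ell(f+R(y),y)]$ is continuous and convex in $b$, and linear in $P$ on a compact simplex. By the minimax theorem, $\inf_b\max_Pg=\max_P\inf_bg$. The infimum on the left is attained, because $\max_y\ell(b,y)\to\infty$ as $\|b\|\to\infty$. On the right, $\inf_b\mathbb E\,\ell(b,y)=\sum_i\mathrm{Ent}(y_i)$. □

It follows that a finite infimum in Definition 1 is attained. Also, $K(R)>1$ means that on some distribution the informed loss falls below the Bayes loss, so that training reports progress no predictor can achieve. For example, let $S_{12}=S_{21}=s$, $f=0$, and let $y_1=y_2$ be a fair coin. Then Eq. 3 gives $K(S)\ge e^s\ln2$.

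Put $\psi(u)=\ln(e^{u/2}+e^{-u/2})$. Then $\phi(yu)=\psi(u)-yu/2$ for $y=\pm1$, while $\psi'=\tau/2$ and $0<\psi''\le1/4$. Define
$$\Delta(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)\ge0.$$

LEMMA 2. *Let $\Lambda=\mathrm{diag}(\lambda)$ with $\lambda\ge0$, and suppose $\Lambda S$ is antisymmetric. For every $f$, the equation $b=f+S\tau(b)$ has a solution. For every solution $b$ and every $y$, the informed scores $a=f+Sy$ satisfy*
$$\sum\nolimits_i\lambda_i\phi(y_ia_i)=\sum\nolimits_i\lambda_i\phi(y_ib_i)+\sum\nolimits_i\lambda_i\Delta(a_i,b_i).$$

PROOF. The map $b\mapsto f+S\tau(b)$ is continuous and bounded, so Brouwer's theorem gives a solution. With $z=\tau(b)$,
$$\phi(y_ia_i)-\phi(y_ib_i)=\Delta(a_i,b_i)-\tfrac12(y_i-z_i)(a_i-b_i).$$
Since $a-b=S(y-z)$, the last terms have weighted sum $-\frac12(y-z)^\top\Lambda S(y-z)=0$. □

With Lemmas 1 and 2, we can identify all lossless reuse functions.

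THEOREM 1. *Every reuse function has $K(R)\ge1$. Equality holds if and only if $R(y)=c+Sy$ for a vector $c$ and an antisymmetric matrix $S$. In that case Eq. 2 holds with $K=1$ for the solution of $b=f+c+S\tau(b)$.*

PROOF. For $R$ of the stated form, Lemma 2 with all $\lambda_i=1$ gives Eq. 2 with $K=1$.

Next, fixing the values of some labels and deleting those labels cannot increase the price. To see this, apply Eq. 3 to distributions in which these labels are constant. Send their scores $f_k$ to infinity with the correct signs, so that their losses vanish. A single label has price 1, since Eq. 3 with $K=1$ is an equality when the label is drawn from its predicted distribution. Hence $K(R)\ge1$.

Now suppose $K(R)=1$, and fix all labels except $i$ and $j$. Up to constants that can be absorbed into $f$, what remains is $R_i=sy_j$ and $R_j=ty_i$. We claim that $s+t=0$.

Take $f_i=f_j=\ln(1/\epsilon)$ and put $\pi(y)=\exp(-\ell(f+R(y),y))$ for $y=(y_i,y_j)$. As $\epsilon\to0$,
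$$\begin{aligned}
\pi(+,+)&=1-\epsilon e^{-s}-\epsilon e^{-t}+O(\epsilon^2),&\quad \pi(-,+)&=\epsilon e^{-s}+O(\epsilon^2),\\
\pi(-,-)&=\epsilon^2e^{s+t}(1+O(\epsilon)),& \pi(+,-)&=\epsilon e^{-t}+O(\epsilon^2).
\end{aligned}$$
By Eq. 2, some product distribution $p(y)=\exp(-\ell(b,y))$ satisfies $p\ge\pi$. The four values of $\pi$ sum to $1+O(\epsilon^2)$, so $p-\pi=O(\epsilon^2)$ at each point. Because $p$ is a product,
$$\pi(-,-)\le p(-,-)=\frac{p(-,+)\,p(+,-)}{p(+,+)}=\epsilon^2e^{-s-t}(1+O(\epsilon)).$$
Thus $s+t\le0$. Negating label $j$ together with its score preserves the price and negates both $s$ and $t$. This proves the claim.

Let $\partial_jg$ be half the difference between the values of a function $g$ at $y_j=1$ and at $y_j=-1$. We have shown that $\partial_jR_i=-\partial_iR_j$ everywhere. For distinct $i,j,k$, three applications of this identity give
$$\partial_k\partial_jR_i=-\partial_k\partial_iR_j=\partial_i\partial_jR_k=-\partial_j\partial_kR_i.$$
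The operators commute, so $\partial_k\partial_jR_i=0$. Since $\partial_jR_i$ does not depend on $y_i$ or $y_j$ either, it is a constant $S_{ij}$, and $S_{ij}=-S_{ji}$. □

Theorem 1 shows that the weighted sum used in [8] is the only form of reuse that can be lossless. Any term in $R_i$ involving a product of other labels has a cost, and so does any symmetric component of the scores.

### 3.3 Classifying Label Relationships

A learner usually fixes a pattern of reuse and lets the data decide its strength. We therefore turn to families closed under scaling. Call $y$ *self-consistent* for $(f,R)$ if $y_i(f_i+R_i(y))>0$ for all $i$.

THEOREM 2. *Let $\mathcal R$ be a family of reuse functions closed under multiplication by positive numbers. If some $(f,R)$ with $R\in\mathcal R$ has two self-consistent label vectors, then $K(\mathcal R)=\infty$. Otherwise $K(\mathcal R)\le L$.*

PROOF. In the first case, let $y$ be uniform on the two vectors and multiply $(f,R)$ by a number tending to infinity. The informed loss tends to zero, while the left side of Eq. 3 is at least $\ln 2$.

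In the second case, add independent standard logistic noise to the coordinates of $f$. A given $y$ becomes self-consistent with probability $\pi(y)=\exp(-\ell(f+R(y),y))$. These events are disjoint, so $\sum_y\pi(y)\le1$. By Gibbs' inequality, every distribution of $y$ satisfies
$$\mathbb E[-\ln\pi(y)]\ge\mathrm{Ent}(y)\ge\frac1L\sum\nolimits_i\mathrm{Ent}(y_i).$$
Lemma 1 completes the proof. □

A *scheme* is a linear space of reuse matrices. For $r=(r_2,\dots,r_L)\in[0,1]^{L-1}$ and $j\le i$, put $\rho_{ij}=r_{j+1}r_{j+2}\cdots r_i$, with $\rho_{ii}=1$. Define the scheme
$$\mathcal V_r=\{S:\ S_{ji}=-\rho_{ij}S_{ij}\ \text{ for all }j<i\}.$$
The choice $r=0$ gives the classifier chain with order $1,\dots,L$. The choice $r=(1,\dots,1)$ gives the antisymmetric matrices.

THEOREM 3. *A scheme of finite price has dimension at most $\binom L2$. Up to renumbering the labels, the schemes of finite price that attain this dimension are exactly the $\mathcal V_r$. Their prices are*
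$$K(\mathcal V_r)=\max_{\emptyset\ne U\subseteq\{1,\dots,L\}}\ \frac{|U|}{\sum_{i\in U}\rho_{i,\min U}}.\tag{4}$$

PROOF. We first determine the possible schemes, and then prove the two inequalities in Eq. 4.

*Structure.* Let $\mathcal V$ have finite price. There can be no $S\in\mathcal V$ and nonzero $u\in\{0,\pm1\}^L$ such that
$$u_i(Su)_i>0\quad\text{whenever }u_i\ne0.\tag{5}$$
Otherwise, let $v$ be the indicator vector of $\{i:u_i=0\}$, and take $f=Mv-Sv$ with $M$ large. Both $v+u$ and $v-u$ would be self-consistent, contrary to Theorem 2.

Taking $u$ supported on two labels gives $S_{ij}S_{ji}\le0$ throughout $\mathcal V$. The projection of $\mathcal V$ to the coordinates $(S_{ij},S_{ji})$ therefore has dimension at most one, and $\dim\mathcal V\le\binom L2$. If equality holds, $\mathcal V$ is the product of these lines. It then consists of all matrices $S_{ij}=w_{ij}A_{ij}$ with $A$ antisymmetric, where the numbers $w_{ij}\ge0$ are fixed and $w_{ij}+w_{ji}=1$.

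Let $u$ be the indicator vector of three labels $i,j,k$. The linear map
$$(A_{ij},A_{jk},A_{ki})\mapsto((Su)_i,(Su)_j,(Su)_k)$$
has determinant $w_{ij}w_{jk}w_{ki}-w_{ji}w_{kj}w_{ik}$. Since Eq. 5 is impossible, its image misses $(1,1,1)$. Hence
$$w_{ij}w_{jk}w_{ki}=w_{ji}w_{kj}w_{ik}.\tag{6}$$
Write $j\preceq i$ if $w_{ji}\le w_{ij}$, and in that case put $\rho_{ij}=w_{ji}/w_{ij}\in[0,1]$. If $k\preceq j\preceq i$, then Eq. 6 gives $w_{ki}=\rho_{ij}\rho_{jk}w_{ik}$. Thus $k\preceq i$ and $\rho_{ik}=\rho_{ij}\rho_{jk}$. Any two labels are comparable, so we can number the labels consistently with $\preceq$. Setting $r_i=\rho_{i,i-1}$ gives $\mathcal V=\mathcal V_r$.

*Upper bound.* Let $\kappa$ be the right side of Eq. 4. Fix $S\in\mathcal V_r$, $f$, and a distribution of $y$. Let $\ell_i$ be the expected informed loss of label $i$.

Condition on $y_{<k}=(y_1,\dots,y_{k-1})$ and absorb these labels into $f$. The remaining submatrix of $S$ satisfies the assumption of Lemma 2 with $\lambda_i=\rho_{ik}$, because $\rho_{jk}S_{ji}=-\rho_{ik}S_{ij}$ for $k\le j<i$. The resulting prediction $b$ depends on $y$ only through $y_{<k}$. Its expected loss on label $i$ is therefore at least $\mathrm{Ent}(y_i\mid y_{<k})$, and
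$$\sum_{i\ge k}\rho_{ik}\ell_i\ \ge\ \sum_{i\ge k}\rho_{ik}\,\mathrm{Ent}(y_i\mid y_{<k})=\sum_{i\ge k}\rho_{ik}\sum_{j=k}^iI_{ij}.\tag{7}$$
Here $I_{ij}=I(y_i;y_j\mid y_{<j})$, and the equality is the chain rule.

Put $r_1=0$. For $j\le i$, the sum $\sum_{k\le j}(1-r_k)\rho_{ik}$ telescopes to $\rho_{ij}$. Multiplying Eq. 7 by $1-r_k\ge0$ and summing over $k$ gives
$$\sum_i\ell_i\ \ge\ \sum_j\sum_{i\ge j}\rho_{ij}I_{ij}.\tag{8}$$
Fix $j$. We have $0\le I_{ij}\le\mathrm{Ent}(y_j\mid y_{<j})=I_{jj}$. For $0\le t<I_{jj}$, the set $U_t=\{i\ge j:I_{ij}>t\}$ therefore has minimum $j$. Consequently,
$$\sum_{i\ge j}\rho_{ij}I_{ij}=\int_0^{I_{jj}}\sum_{i\in U_t}\rho_{ij}\,dt\ \ge\ \frac1\kappa\int_0^{I_{jj}}|U_t|\,dt=\frac1\kappa\sum_{i\ge j}I_{ij}.$$
Since $\sum_{j\le i}I_{ij}=\mathrm{Ent}(y_i)$, Eq. 8 yields $\kappa\sum_i\ell_i\ge\sum_i\mathrm{Ent}(y_i)$. By Lemma 1, $K(\mathcal V_r)\le\kappa$.

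*Lower bound.* Fix $U$, and put $j=\min U$ and $s=\sum_{i\in U}\rho_{ij}$. For $i\in U\setminus\{j\}$, set $S_{ij}=M/2$ and $S_{ji}=-\rho_{ij}M/2$. Set all other entries to zero, and choose $f$ so that every informed score equals $M$ at the all-ones label vector.

Let $y$ be the all-ones vector, except that with probability $p=e^{-M}$ all labels in $U$ are flipped together. Without the flip, the informed loss is $L\phi(M)\le Lp$. With the flip, the informed scores are $Ms$ on label $j$, zero on $U\setminus\{j\}$, and $M$ elsewhere, so the loss is at most $Ms+L$. The expected informed loss is thus at most $p(Ms+2L)$, whereas
$$\sum\nolimits_i\mathrm{Ent}(y_i)\ge|U|\,p\ln(1/p)=|U|\,pM.$$
Letting $M\to\infty$ in Eq. 3 gives $K(\mathcal V_r)\ge|U|/s$. □

Theorem 3 has a geometric reading. Each of the $L!$ label orders carries a cube of parameters $r$. The face $r_k=1$ is shared with the order in which positions $k-1$ and $k$ are exchanged. This is the usual decomposition of the permutohedron into cubes. The chains are its vertices, and by Eq. 4 they attain the largest finite price allowed by Theorem 2. All the cubes meet at antisymmetric reuse.

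Eq. 6 can be read as an absence of arbitrage. Each pair of labels exchanges margin at a fixed rate, and no cycle of exchanges may yield a profit.

### 3.4 Convergence Analysis

Suppose the examples are drawn independently from an arbitrary distribution. Let $J$ be the population version of $\hat J$, and let $err_{hl}$ be the generalization hamming loss, that is, the expected fraction of misclassified labels.

THEOREM 4. *Let $d$ be the VC-dimension of $\mathcal H$. With probability at least $1-\delta$, the output of ASHR after $T$ rounds satisfies*
$$\ln2\cdot err_{hl}\ \le\ \frac1L\,\mathbb E\,\ell(H(x),y)\ \le\ \inf_{\mathcal C_B}J+\frac{8B^2}{T+1}+CB\sqrt{\frac{d+\ln(2L/\delta)}m},$$
*where $C$ is an absolute constant.*

PROOF. A misclassified label has loss at least $\ln2$, which gives the first inequality. By Theorem 1, the middle expression is at most $J(F,S)$.

Lines 3 and 4 minimize the linearization of $\hat J$ over $\mathcal C_B$. All informed scores lie in $[-2B,2B]$, so line 5 changes each by at most $4B\eta$. Since $\phi''\le1/4$, the gap $g_t=\hat J-\inf_{\mathcal C_B}\hat J$ after round $t$ satisfies
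$$g_t\le(1-\eta)g_{t-1}+2B^2\eta^2.$$
With $\eta=2/(t+1)$, induction gives $g_t\le8B^2/(t+1)$.

It remains to compare $J$ with $\hat J$, for which we use standard properties of Rademacher complexity [2]. The informed margin of label $i$ belongs to
$$B\cdot\mathrm{conv}\{y_ih(x):h\in\mathcal H\}+B\cdot\mathrm{conv}\{\pm y_iy_j:j\le L\}.$$
The two generating classes have complexities $O(\sqrt{d/m})$ and $O(\sqrt{\ln(2L)/m})$. Complexity is subadditive. It does not increase under taking convex hulls, composing with the 1-Lipschitz function $\phi$, or averaging over labels. The averaged loss lies in an interval of length at most $4B$. Symmetrization and McDiarmid's inequality therefore give
$$\sup\nolimits_{\mathcal C_B}|J-\hat J|=O\Big(B\sqrt{(d+\ln(2L/\delta))/m}\Big)$$
with probability at least $1-\delta$. Adding twice this quantity to $g_T$ proves the theorem. □

Theorem 4 compares ASHR, with leading constant 1, to the best model in $\mathcal C_B$ that is told the other labels at test time. For chains the corresponding constant is at least $L$ as the budget grows, by Theorem 3. For symmetric or unrestricted matrices it is unbounded, by Theorem 2. Since $S=0$ is allowed, ASHR also competes with the best independent votes of budget $B$.

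### 3.5 Discussion on Efficiency

Training never solves Eq. 1. At test time it can be solved by repeated, damped reuse. The following iteration is a form of the regularized mirror descent of Sokota et al. [19], and we include a proof for completeness.

LEMMA 3. *Let $S\in\mathcal S_B$ and $\theta=1/(2+B^2)$. The equation $b=f+S\tau(b)$ has a unique solution $b^*$. Define*
$$b^0=0,\qquad b^{k+1}=(1-\theta)b^k+\theta\big(f+S\tau(b^k)\big).$$
*Then $|\ell(f+S\tau(b^k),y)-\ell(b^*,y)|\le2BL\,e^{-\theta k/4}$ for every $y$.*

PROOF. Fix any solution $b^*$ and put $V(b)=\sum_i\Delta(b_i,b_i^*)$. This function is convex, nonnegative and $\frac14$-smooth. Its gradient is $v/2$, where $v=\tau(b)-\tau(b^*)$. Smoothness and $V(b-2v)\ge0$ give $\|v\|_2^2\le2V(b)$.

The update from $b$ can be written as $b^+=(1-\theta)\big(b+\frac\theta{1-\theta}Sv\big)+\theta b^*$. We have $v^\top Sv=0$. Also $\|S\|_2\le B$, since all absolute row and column sums are at most $B$. By convexity and smoothness,
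$$V(b^+)\le(1-\theta)V(b)+\frac{\theta^2B^2\|v\|_2^2}{8(1-\theta)}\le(1-\theta/2)V(b).$$
Finally $V(0)\le L\ln2$, because $\psi(u)\ge|u|/2\ge u\psi'(u)$. Hence
$$\|f+S\tau(b^k)-b^*\|_2\le B\sqrt{2L\ln2}\;e^{-\theta k/4}.$$
This holds for every solution, so the solution is unique. The loss bound follows because $\ell(\cdot,y)$ is $\sqrt L$-Lipschitz. □

Thus $O((1+B^2)\ln(2+B/\epsilon))$ multiplications by $S$ give accuracy $\epsilon$ in the loss per label.

## 4. COMPARISONS

A low price would be of little value if antisymmetric models could express little. This section examines their expressive power. All comparisons are proved, and no experiments are reported.

### 4.1 Settings

We say that $(F,S)$ *fits* a task if $y_i(F(x)+Sy)_i\ge1$ for every example and every label. If a model in $\mathcal C_B$ fits, then scaling it by $\ln(1/\epsilon)$ gives $J\le\epsilon$. By Theorem 4, ASHR with budget $B\ln(1/\epsilon)$ then reaches hamming loss $O(\epsilon)$. The numbers of rounds and examples are polynomial in $B$, $d$, $\ln L$ and $1/\epsilon$.

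### 4.2 Comparison Results

The cheapest scheme in Theorem 3 is also at least as expressive as all the others. The proof rescales rows, as in the embedding of feedforward networks into equilibrium networks [14].

THEOREM 5. *If $(F,S)$ fits a task and $S\in\mathcal V_r$ for some $r$ and some label order, then an antisymmetric model with the same base hypotheses fits the task.*

PROOF. Replace each zero entry of $r$ by $\epsilon>0$, obtaining $r'$ and $\rho'$. Let $S'\in\mathcal V_{r'}$ agree with $S$ below the diagonal. Then $S'\to S$ as $\epsilon\to0$, so for small $\epsilon$ all margins of $(F,S')$ are at least $1/2$. Put $\lambda_i=2\rho'_{i1}/\rho'_{L1}\ge2$. The matrix $\Lambda S'$ is antisymmetric, and $(\Lambda F,\Lambda S')$ fits. □

This conversion can make the budget exponential in $L$. The next task needs only a linear budget, although none of its labels can be boosted alone.

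THEOREM 6. *For every $q\ge2$ there is a task with $L=8q$ labels and the following properties. With decision trees of depth two as base hypotheses, a model in $\mathcal C_L$ fits the task. On the other hand, every weighted vote of decision trees of depth $k\ge1$ has error at least $1/8-O(k/\sqrt q)$ on each label.*

PROOF. The instance consists of independent uniform bits $x_0\in\{\pm1\}$ and $x_1,\dots,x_q\in\{0,1\}$. The last $q$ bits are read from left to right if $x_0=1$, and from right to left otherwise. For $1\le t\le q$ and $s,c\in\{0,1\}$, let $e_{t,s,c}\in\{0,1\}$ indicate that $x_t=c$ and that the bits read before $x_t$ have parity $s$. Put $v=2e-1\in\{\pm1\}^{4q}$. The label vector is $y=(v,x_0v)$.

Consider first $x_0=1$. Put $w_t=2(q+1-t)$ and
$$\mathrm{in}_{t,s}=\sum\nolimits_{s'\oplus c'=s}e_{t-1,s',c'},\qquad \mathrm{out}_{t,s}=e_{t,s,0}+e_{t,s,1},$$
with $\mathrm{in}_{1,s}=\mathbf 1[s=0]$. Both quantities indicate that the parity before $x_t$ is $s$. Define
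$$g_{t,s,c}=w_t\,\mathrm{in}_{t,s}-w_{t+1}\,\mathrm{out}_{t+1,s\oplus c}-w_t\mathbf 1[x_t\ne c]-1,$$
where the second term is zero for $t=q$. If $e_{t,s,c}=1$, then $g_{t,s,c}=w_t-w_{t+1}-1=1$. Otherwise $\mathrm{in}_{t,s}=0$ or $x_t\ne c$, and so $g_{t,s,c}\le-1$.

When $s'\oplus c'=s$, the coefficient of $e_{t-1,s',c'}$ in $g_{t,s,c}$ is $w_t$, and the reverse coefficient is $-w_t$. There are no other interactions. Hence $g=G^+(x)+A^+v$ with $A^+\in\mathcal S_{4q}$. Each coordinate of $G^+$ depends on one bit and has absolute value at most $4q$.

The mirror construction gives $G^-$ and $A^-$ for $x_0=-1$. Set
$$S=\frac12\begin{pmatrix}A^++A^-&A^+-A^-\\A^+-A^-&A^++A^-\end{pmatrix},\qquad F=(G^{x_0},\,x_0G^{x_0}).$$
Then $S\in\mathcal S_{8q}$ and $Sy=(A^{x_0}v,\,x_0A^{x_0}v)$, so $(F,S)$ fits. Each $F_i/L$ is a $[-1,1]$-valued function of two bits. It is therefore a convex combination of trees of depth two.

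For the lower bound, fix a label with indices $(t,s,c)$. In one of the two directions, $N\ge(q-1)/2$ bits are read before $x_t$. With probability $1/4$, this direction is chosen and $x_t=c$. On this event the label is the parity of these $N$ bits or its negation. After the other bits are fixed, a vote of depth-$k$ trees is the sign of a polynomial of degree at most $k$. For $k<N$, Aspnes et al. [1] showed that such a sign disagrees with parity on at least $\sum_{j\le(N-k-1)/2}\binom Nj$ inputs. This is a fraction $1/2-O(k/\sqrt N)$ of all inputs. For $k\ge N$ the claimed bound is trivial. □

With trees of fixed depth, Theorem 6 leaves MAHR and AdaBoost.MH with hamming loss at least $1/8-o(1)$ after any number of rounds. The same error bound holds for the first label of a chain of such votes, whichever order is used. ASHR reaches any desired accuracy in polynomial time. The lower bound does not cover models with joint inference, such as random fields.

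### 4.3 Label Relationship Forced by the Data

A small task also separates antisymmetric reuse from symmetric models. It uses the classical fact that exclusive-or becomes linear once a conjunction is available [10, 13].

THEOREM 7. *There is a two-label task and a base class such that an antisymmetric model fits, and every model whose informed margins are all positive has $S_{12}>0>S_{21}$.*

PROOF. Let $x\in\{\pm1\}^3$, and let the base hypotheses be the Boolean functions of $(x_0,x_1)$ or of $(x_0,x_2)$. Their weighted votes are exactly the functions that are affine in $(x_1,x_2)$ for each value of $x_0$. Put $g=x_1+x_2-1$ and $c=\mathrm{sign}(g)$, so that $x_1x_2=2c-g$. Let $y=(x_1x_2,\,c)$ if $x_0=1$, and $y=(c,\,-x_1x_2)$ otherwise.

Take $S_{12}=2$ and $S_{21}=-2$. Let $F=(-g,3g)$ if $x_0=1$, and $F=(3g,g)$ otherwise. All margins are then at least 1.

Conversely, $x_1x_2$ is orthogonal to every affine function on $\{\pm1\}^2$, and $\sum x_1x_2c=2$. In any model, the four margins of label 1 with $x_0=1$ therefore sum to $2S_{12}$. The four margins of label 2 with $x_0=-1$ sum to $-2S_{21}$. Both sums must be positive. □

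No chain fits this task, since one of its two reuse scores is zero. Nor can the true labels always be the unique maximizer of $\langle F(x),y\rangle+\Psi(y)$ for a potential $\Psi$, since that would give positive margins with a symmetric $S$.

## 5. CONCLUSION

We asked when the hypothesis of a label can stand in for the label itself. Under the logistic loss, this is free exactly when the reuse function is affine with antisymmetric scores. The largest linear schemes of finite price interpolate between this case and the classifier chains, and their prices are given by Eq. 4. The resulting approach, ASHR, solves a convex problem on true labels and keeps its guarantee when only hypotheses are available.

Several questions remain. We have not determined the prices of general lower-dimensional schemes or of nonlinear families, nor whether the growth of the budget in Theorem 5 is necessary. The performance of ASHR on real data also remains to be tested.
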